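# One Time Scale Suffices: Sharp Gain Limits for Adaptive Soft-Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse training can reach a prescribed sparsity by adjusting its $\ell_1$ penalty during the run. The Adaptive Soft-Thresholding Algorithm (ASTRA) moves the penalty with gain $\beta$ toward an order statistic of the saliency scores, while the weights take proximal gradient steps of size $\eta$. Its convergence theorems send $\beta/\eta$ to zero and assume a locally attractive penalty. We ask how large this ratio can be. For a $\mu$-strongly convex, $L$-smooth loss, a target of $\kappa$ nonzeros and score multipliers at most $L$, we prove convergence from every initialization whenever
$$\frac{\beta}{\eta}\le\frac{\mu^{3/2}}{12\sqrt{L(\kappa+1)}}.$$
The condition is independent of the dimension, needs no attractivity assumption, and constrains only the steps that lower the penalty. Quadratic examples show that it is optimal up to an absolute constant. Lyapunov stability has a second, smaller limit, which we also determine. Below that limit, stochastic ASTRA approaches its equilibria almost surely on a single time scale. Between the two limits, every exact run converges, yet arbitrarily small perturbations can trigger large excursions. The guarantees extend to block sparsity and low rank.

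## 1 Introduction

A pruning budget is usually stated as a number of weights, whereas a convex sparsity penalty is specified by a coefficient. Feedback can connect the two: raise the penalty when the model is too dense, and lower it when there is room to spare. The Bonsai Networks paper, cited below as [BN], turns this idea into ASTRA and calls its equilibrium penalties *stable regularizations*.

The feedback acts on weights that lag behind the current penalty. To control this lag, Theorems 3 and 4 of [BN] let the gain become negligible relative to the step size, and they assume that the target penalty is locally attractive. Even the tracking bound in their Corollary 1 requires a gain of order $K^{-2}n^{-1/2}$, where $K=L/\mu$ and $n$ is the number of weights. Their experiments use a constant gain.

We ask **how slowly the penalty must move for ASTRA to converge**. Two features make this difficult. Sparsity is not monotone in the penalty, so there may be many equilibria, some of them repelling. Moreover, an iterate can be dense, in which case one penalty change acts on all $n$ weights at once.

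Nevertheless, the answer does not involve $n$. When the step size is $1/L$ and the score multiplier is $L$, the worst-case gain limits are
$$\beta\asymp K^{-3/2}\kappa^{-1/2}\quad\text{for convergence},\qquad \beta\asymp K^{-2}\kappa^{-1/2}\quad\text{for Lyapunov stability}.$$

### Contributions

- We prove global convergence of ASTRA under a dimension-free bound on its downward gain alone. Under the attractivity assumption of [BN] at the limit, the rate is geometric.
- Under a smaller gain bound, we construct a global Lyapunov function. It gives an almost sure guarantee with neither time-scale separation nor an unbiased order statistic.
- We show that both bounds are sharp up to absolute constants, already for quadratics with a unique stable regularization.

## 2 Preliminaries: Adaptive Soft-Thresholding

**Assumption 1.** *The function $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, with $\mu>0$.*

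Let $w(\lambda)$ minimize $F(w;\lambda):=f(w)+\lambda\|w\|_1$, and put
$$u(\lambda):=-\nabla f(w(\lambda)),\qquad N(\lambda):=\|w(\lambda)\|_0,\qquad \lambda_{\max}:=\|\nabla f(0)\|_\infty .$$
Optimality means $u(\lambda)\in\lambda\,\partial\|w(\lambda)\|_1$. Unmarked norms are Euclidean, and $|v|_{[j]}$ is the $j$-th largest magnitude in $v$.

Fix $1\le\kappa<n$ and multipliers $\alpha\in\mathbb R^n_{>0}$, with $\bar\alpha:=\max_i\alpha_i$. The *scores* of $w$ are the magnitudes of the entries of $z(w):=\alpha\odot w-\nabla f(w)$. Following [BN], define
$$\psi(w):=|z(w)|_{[\kappa+1]},\qquad \Psi(\lambda):=\psi(w(\lambda)),\qquad \Phi(\lambda):=\Psi(\lambda)-\lambda .$$
These functions and $w(\cdot)$ are Lipschitz [BN, Lemmas 2 and 3]. The scores of $w(\lambda)$ exceed $\lambda$ exactly on its support, so
$$\Phi(\lambda)>0\iff N(\lambda)>\kappa. \tag{1}$$

The stable regularizations are $\Lambda:=\Phi^{-1}(0)$. We have $\Phi(0)\ge0$, and $\Phi(\lambda)\le\lambda_{\max}-\lambda$ for $\lambda\ge\lambda_{\max}$. Thus $\Lambda$ is a nonempty compact subset of $[0,\lambda_{\max}]$. For $\lambda\in\Lambda$, we call $(w(\lambda),\lambda)$ an *equilibrium*. Its weights are $\kappa$-sparse by (1).

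A point $\bar\lambda\in\Lambda$ satisfies the *crossing condition* if $(\lambda-\bar\lambda)\Phi(\lambda)\le-c(\lambda-\bar\lambda)^2$ near $\bar\lambda$, for some $c>0$. This is Assumption 2 of [BN].

Starting from any $w_0$ and any $\lambda_0\in[0,\lambda_{\max}]$, ASTRA iterates
$$
\begin{aligned}
\lambda_{t+1}&=\Pi_{[0,\lambda_{\max}]}\big[(1-\beta_t)\lambda_t+\beta_t\psi(w_t)\big],\\
w_{t+1}&=\operatorname{prox}_{\eta_t\lambda_{t+1}}\big(w_t-\eta_t\nabla f(w_t)\big),
\end{aligned}\tag{2}
$$
where $\Pi$ is projection and $\operatorname{prox}$ is soft-thresholding. Throughout, $\beta_t\in(0,1]$, the steps $\eta_t\in(0,1/L]$ are nonincreasing, and $\sum_t\beta_t=\sum_t\eta_t=\infty$. Step $t$ is *downward* if $\psi(w_t)<\lambda_t$.

We use the standard proximal gradient inequality (Beck, 2017, Theorem 10.16, combined with strong convexity). If $\eta\le1/L$ and $w^+=\operatorname{prox}_{\eta\lambda}(w-\eta\nabla f(w))$, then for every $x$,
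$$2\eta\big(F(w^+;\lambda)-F(x;\lambda)\big)+\|w^+-x\|^2\le(1-\eta\mu)\|w-x\|^2. \tag{3}$$

## 3 Method

Set $G:=\sqrt{\mu\max\{L,\bar\alpha\}}$. The two critical ratios are
$$r_{\rm c}:=\frac{\mu^2}{G\sqrt{\kappa+1}},\qquad r_{\rm s}:=\frac{\mu^2}{(G+\bar\alpha)\sqrt{\kappa+1}}.$$

### 3.1 Measuring Motion Along the Solution Path

A penalty change disturbs a dense solution more than a sparse one. We therefore measure it in the coordinate
$$\sigma(\lambda):=\frac1\mu\int_0^\lambda\sqrt{\max\{N(\ell),\kappa+1\}}\,d\ell .$$
The integrand is measurable because $N$ is lower semicontinuous. We measure the lag of the weights by
$$e(w,\lambda):=\sqrt{\tfrac2\mu\big(F(w;\lambda)-F(w(\lambda);\lambda)\big)}\ \ge\ \|w-w(\lambda)\|.$$
The next three lemmas are proved in Appendix A.1.

**Lemma 1** (Path speed). *Let $0\le\lambda\le\lambda'$ and $m=\sigma(\lambda')-\sigma(\lambda)$. For every $w$,*
$$\|w(\lambda)-w(\lambda')\|\le m,\qquad \|u(\lambda)-u(\lambda')\|\le Gm,\qquad e(w,\lambda)\le e(w,\lambda')+m .$$

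Define the *observed slack* $d(w,\lambda):=(\lambda-\psi(w))_+$ and the *true slack* $\gamma(\lambda):=\lambda-|u(\lambda)|_{[\kappa+1]}$.

**Lemma 2** (Accuracy of the slack). *For every $w$ and $\lambda\ge0$,*
$$\|\nabla f(w)+u(\lambda)\|\le G\,e(w,\lambda),\qquad |d(w,\lambda)-\gamma(\lambda)|\le G\,e(w,\lambda). \tag{4}$$
*In particular, $\gamma=(-\Phi)_+$. If $\Phi(\lambda)\ge0$, then*
$$\sqrt{\max\{N(\lambda),\kappa+1\}}\;d(w,\lambda)\le\sqrt{\kappa+1}\;G\,e(w,\lambda). \tag{5}$$

Inequality (5) removes the dimension. Where the exact solution has $N>\kappa$ nonzeros, the path can move at speed $\sqrt N/\mu$. To lower the penalty there, however, the algorithm must underestimate at least $N-\kappa$ scores simultaneously. These two effects cancel up to a factor $\sqrt{\kappa+1}$.

Along a run, write $e_t=e(w_t,\lambda_t)$, $d_t=d(w_t,\lambda_t)$ and $\gamma_t=\gamma(\lambda_t)$. Also put
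$$q_t:=\eta_t\mu,\quad \delta_t:=\|w_t-w(\lambda_t)\|,\quad m_t:=|\sigma(\lambda_{t+1})-\sigma(\lambda_t)|,\quad D_t:=\delta_t+q_te_t .$$

**Lemma 3** (Tracking). *Every step satisfies $\delta_{t+1}\le\sqrt{1-q_t}\,(\delta_t+m_t)$ and*
$$D_{t+1}\le D_t-q_te_t+m_t. \tag{6}$$
*Every downward step also satisfies $e_{t+1}\le\sqrt{1-q_t}\,(e_t+m_t)$.*

### 3.2 Global Convergence of ASTRA

**Theorem 1** (Only the downward gain matters). *Suppose that $\beta_t/\eta_t\le r_{\rm c}/12$ at every downward step. Then, from every initialization, $\sum_t|\lambda_{t+1}-\lambda_t|<\infty$, and $(w_t,\lambda_t)$ converges to an equilibrium $(w(\lambda_\infty),\lambda_\infty)$.*

*If $\beta_t$ and $\eta_t$ are bounded away from zero, then*
$$\sum_t\big(|\Phi(\lambda_t)|+\delta_t\big)<\infty .$$
*If, in addition, $\lambda_\infty$ satisfies the crossing condition, the convergence is geometric.*

The proof (Appendix A.2) separates two cases. If $\gamma_t>Ge_t$ at some time, this inequality persists, and the penalty decreases from then on. Otherwise, every downward move is small compared with the lag. By (6), the accumulated lag is controlled by the total motion. Downward motion is then only a small fraction of all motion, which forces the total to be finite.

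Upward steps are unrestricted, so one may take $\beta_t=1$ whenever $\psi(w_t)\ge\lambda_t$.

### 3.3 Stability and Stochastic Gradients

To tolerate noise, we also control upward moves. Define
$$U(\lambda):=-\int_0^\lambda\operatorname{sgn}\Phi(\ell)\,d\sigma(\ell),\qquad V_t:=U(\lambda_t)+\tfrac12D_t,$$
with $\operatorname{sgn}0=0$.

**Theorem 2** (Lyapunov function). *If $\beta_t/\eta_t\le r_{\rm s}/12$ at every step, then*
$$V_{t+1}\le V_t-\tfrac14(m_t+q_te_t). \tag{7}$$
*If the equilibrium is unique, it is Lyapunov stable and attracts every run.*

The proof is in Appendix A.3.

For the stochastic algorithm (SASTRA), replace $\nabla f(w_t)$ in (2) by $g_t=\nabla f(w_t)+\zeta_t$, and replace $\psi(w_t)$ by $\psi_t=\psi(w_t)+\xi_t+b_t$.

**Assumption 2.** *The sequences $\zeta_t$ and $\xi_t$ are martingale differences with bounded second moments. The steps $\eta_t$ are deterministic, and $\sum_t\eta_t^2<\infty$.*

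**Theorem 3** (A single time scale). *Under Assumptions 1 and 2, let $\beta_t=r\eta_t$ with $0<r\le r_{\rm s}/12$. If $b_t\to0$ almost surely, then from every initialization,*
$$\operatorname{dist}(\lambda_t,\Lambda)\to0\quad\text{and}\quad\|w_t-w(\lambda_t)\|\to0\qquad\text{almost surely}.$$
*The hypotheses on $\psi_t$ hold, with $\xi_t=0$, for the moving-average gauge*
$$\psi_t=|\alpha\odot w_t-\hat g_t|_{[\kappa+1]},\qquad \hat g_t=(1-\rho_t)\hat g_{t-1}+\rho_tg_t,$$
*whenever the deterministic weights $\rho_t\in(0,1]$ satisfy $\sum_t\rho_t^2<\infty$ and $\eta_{t-1}/\rho_t\to0$.*

The proof is in Appendix A.4. The last assertion covers Algorithm 1 of [BN], with the projection in (2) and a decaying averaging weight. It does not require the unbiased gauge postulated in their Assumption 4.

### 3.4 Block Sparsity and Low Rank

Theorems 1–3 also hold for a budget of $\kappa$ nonzero blocks in a partition, with $\alpha$ constant on each block. They hold for a matrix rank budget as well, with scalar $\alpha$. In these settings, *magnitudes* are Euclidean block norms or singular values, $n$ is their number, and the penalty is their sum.

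The proofs apply verbatim, since they use only the following properties of the penalty.

1. The sorted magnitude vector is a 1-Lipschitz function of its argument. For matrices, this is Mirsky's (1960) inequality in the Frobenius norm.
2. The dual norm is the largest magnitude, and projection onto its ball of radius $\lambda$ clips the magnitudes at $\lambda$.
3. If $w(\lambda)$ has $N$ nonzero magnitudes, then $u(\lambda)$ has at least $N$ magnitudes equal to $\lambda$, and $z(w(\lambda))$ has exactly $N$ magnitudes above $\lambda$.

## 4 Related Work

**Adaptive thresholds.** ASTRA and stable regularizations are due to [BN]. With $\beta=1$ and $\alpha=1/\eta$, the unprojected iteration thresholds at the $(\kappa+1)$-st largest magnitude, a rule analyzed by Maleki (2009) under coherence assumptions. Feng and Selesnick (2025) study fixed points and local convergence for a median-based threshold. Aloradi et al. (2026) and Xia et al. (2026) use feedback on regularization strengths to meet sparsity or rank targets. We know of no earlier matching gain bounds for order-statistic feedback.

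**Low-gain control and stochastic approximation.** Slow integral feedback around a stable system is classical. Standard nonlinear results assume monotonicity or contraction of the steady-state response (Desoer and Lin, 1985; Simpson-Porco, 2021). The single-time-scale analysis of Shen and Chen (2022) uses smooth solution maps, which the $\ell_1$ path lacks.

Invariant cones can replace monotonicity (Smith, 1980; Forni and Sepulchre, 2019), and both our invariant inequality $\gamma_t>Ge_t$ and the barrier in Appendix A.5 borrow this idea. Using the global Lipschitz constant of $w(\cdot)$ in such an argument would introduce $\sqrt n$, which (5) avoids.

Bounding accumulated tracking error by path length is familiar from online optimization (Mokhtari et al., 2016). Lowering a penalty slowly to retain control of the iterates also underlies the homotopy method of Xiao and Zhang (2013). Our passage from Theorem 2 to Theorem 3 follows Kushner and Clark (1978) and Benaïm (1999).

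## 5 Worst-Case Instances

The restrictions above remain necessary when the equilibrium is unique and satisfies the crossing condition. Call $f$ *regular* if it is a quadratic on $\mathbb R^{\kappa+2}$ that satisfies Assumption 1, has $\Lambda=\{\lambda_\star\}$, and satisfies the crossing condition at $\lambda_\star$.

**Theorem 4** (Both limits are sharp). *There is an absolute constant $C$ with the following property. Let $\kappa\ge4$ and $L/\mu\ge C$. Fix constant parameters $\eta\in(0,1/L]$ and $\beta\in(0,1]$, and a scalar multiplier $\alpha$.*

*(a) If $L/2\le\alpha\le L$ and $\beta/\eta\ge Cr_{\rm c}$, there is a regular $f$ such that, for every $\lambda_0\in[0,2\lambda_\star]$, the sequence $\lambda_t$ fails to converge for a nonempty open set of initial weights. Moreover, $\Psi$ is $\frac12$-Lipschitz on $[0,2\lambda_\star]$.*

*(b) If $\sqrt{L\mu}\le\alpha\le L$ and $\beta/\eta\ge Cr_{\rm s}$, there is a regular $f$ whose equilibrium is not Lyapunov stable.*

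The proof is in Appendix A.5. In part (a), the penalty update would converge geometrically if each subproblem were solved exactly. The oscillation is caused entirely by the lag.

For $\alpha=L$, we have $r_{\rm c}/r_{\rm s}=1+\sqrt K$, so the two limits separate as the conditioning worsens.

**Corollary 1** (Convergence without stability). *In the setting of Theorem 4, let $\alpha=L$ and $Cr_{\rm s}\le\beta/\eta\le r_{\rm c}/12$. There is a regular $f$ on which every exact run converges, but perturbations of the iterates with arbitrarily small total norm can prevent convergence.*

*Proof.* Take the instance from Theorem 4(b). By instability, there is a neighborhood of the equilibrium that is exited by runs starting arbitrarily close to it. By Theorem 1, every run returns and converges. In round $j$, wait until the state is within $2^{-j}\varepsilon$ of the equilibrium, move it to an exiting state within the same distance, and wait for the exit. The perturbations have total norm $O(\varepsilon)$. $\square$

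## 6 Conclusion and Discussion

ASTRA converges with a fixed ratio between gain and step size, and the admissible ratio depends on the sparsity budget rather than the model size. Exact convergence only requires lowering the penalty slowly. Stability also limits how quickly it rises. Choosing $\bar\alpha\le\sqrt{L\mu}$ makes our two sufficient conditions agree within a factor of two.

**Limitations and future work.** The results assume strong convexity and one shared penalty. If several stable regularizations exist, the limit need not be the smallest. Theorem 3 gives no rate. The lower bounds match up to absolute constants in the stated ranges of $\alpha$, and we have not determined the exact limits for each multiplier outside those ranges. We report no experiments.

## A Proofs

In Appendices A.2–A.4, the positive constants $c$ and $C$ may depend on the problem and may change from line to line.

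### A.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* For every $v$,
$$\|w(\lambda)\|_1-\|v\|_1\le\sum_{j\le N(\lambda)}\big(|w(\lambda)|_{[j]}-|v|_{[j]}\big)\le\sqrt{N(\lambda)}\,\|w(\lambda)-v\|. \tag{8}$$
Let $\Delta$ denote the change from $\lambda$ to $\lambda'$. Strong convexity, cocoercivity, the two subgradient inequalities and (8) give
$$
\begin{aligned}
\max\{\mu\|\Delta w\|^2,\ \|\Delta u\|^2/L\}&\le-\langle\Delta u,\Delta w\rangle\\
&\le\Delta\lambda\big(\|w(\lambda)\|_1-\|w(\lambda')\|_1\big)\le\Delta\lambda\sqrt{N(\lambda)}\,\|\Delta w\|.
\end{aligned}
$$
Thus $w(\cdot)$ and $u(\cdot)$ are Lipschitz, with derivatives bounded almost everywhere by $\sqrt N/\mu$ and $G\sqrt N/\mu$. Integration gives the first two claims.

By the envelope theorem and (8),
$$\partial_\lambda\big(\tfrac\mu2e^2\big)=\|w\|_1-\|w(\lambda)\|_1\ge-\sqrt{N(\lambda)}\,e .$$
Hence $\partial_\lambda\sqrt{e^2+\varepsilon}\ge-\sqrt{N(\lambda)}/\mu$ for every $\varepsilon>0$. Integrate and let $\varepsilon\to0$. $\square$

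*Proof of Lemma 2.* Write $u=u(\lambda)$. Since $\langle u,w(\lambda)\rangle=\lambda\|w(\lambda)\|_1$, we have $\frac\mu2e^2=B_1+B_2$, where
$$B_1=f(w)-f(w(\lambda))+\langle u,w-w(\lambda)\rangle,\qquad B_2=\lambda\|w\|_1-\langle u,w\rangle\ge0 .$$
Convexity and smoothness give $\|\nabla f(w)+u\|^2\le2LB_1$. This proves the first inequality in (4).

Let $\hat z$ be the projection of $z(w)$ onto $[-\lambda,\lambda]^n$. Since $u$ belongs to this set,
$$
\begin{aligned}
\|\hat z-u\|^2&\le\langle z(w)-u,\hat z-u\rangle\\
&=\langle\alpha\odot w,\hat z-u\rangle-\langle\nabla f(w)+u,\hat z-u\rangle\\
&\le\bar\alpha B_2+LB_1+\tfrac12\|\hat z-u\|^2 .
\end{aligned}
$$
The last line uses $w_i(\hat z_i-u_i)\le\lambda|w_i|-u_iw_i$, whose right side is nonnegative. Therefore $\|\hat z-u\|\le Ge$, and so
$$\sum_j\big(|\hat z|_{[j]}-|u|_{[j]}\big)^2\le G^2e^2. \tag{9}$$

Since $|\hat z|_{[\kappa+1]}=\lambda-d$, the term $j=\kappa+1$ proves the second inequality in (4). Taking $w=w(\lambda)$ gives $\gamma=(-\Phi)_+$.

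Now suppose $\Phi(\lambda)\ge0$, so that $\gamma(\lambda)=0$. If $N(\lambda)\le\kappa$, then (5) follows from (4). Otherwise, each term of (9) with $\kappa<j\le N(\lambda)$ is at least $d^2$. Thus $(N-\kappa)d^2\le G^2e^2$, and (5) follows from $N/(N-\kappa)\le\kappa+1$. $\square$

*Proof of Lemma 3.* Apply (3) with penalty $\lambda_{t+1}$ and $x=w(\lambda_{t+1})$. Together with Lemma 1, this gives
$$\delta_{t+1}^2+q_te_{t+1}^2\le(1-q_t)(\delta_t+m_t)^2 .$$
The first claim follows. By Cauchy–Schwarz,
$$\delta_{t+1}+q_te_{t+1}\le\sqrt{1+q_t}\sqrt{1-q_t}\,(\delta_t+m_t)\le\delta_t+m_t .$$
Since $q_{t+1}\le q_t$, we obtain (6).

Next apply (3) with $x=(1-q_t)w_t+q_tw(\lambda_{t+1})$. Drop $\|w^+-x\|^2$ and bound $F(x;\lambda_{t+1})$ by strong convexity. The remaining quadratic terms cancel, leaving $e_{t+1}^2\le(1-q_t)e(w_t,\lambda_{t+1})^2$. On a downward step, Lemma 1 gives $e(w_t,\lambda_{t+1})\le e_t+m_t$. $\square$

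### A.2 Proof of Theorem 1

**Step 1: the length of a downward step.** On such a step, the projection is inactive and $\lambda_t-\lambda_{t+1}=\beta_td_t$. The gain condition gives
$$\beta_t\le\frac{q_t\mu}{12G\sqrt{\kappa+1}}\le\frac{q_t}{12}. \tag{10}$$
Write $\sigma'(\ell)=\sqrt{\max\{N(\ell),\kappa+1\}}/\mu$. For $\ell\in[\lambda_{t+1},\lambda_t]$, we have $d(w_t,\ell)\ge(1-\beta_t)d_t$ and $e(w_t,\ell)\le e_t+m_t$. If $\Phi(\ell)\ge0$, then (5) and (10) imply
$$\sigma'(\ell)\,\beta_td_t\le\frac{q_t}{11}(e_t+m_t). \tag{11}$$
If $\Phi(\ell)<0$, then $\sigma'(\ell)=\sqrt{\kappa+1}/\mu$ by (1), so $\sigma'(\ell)\beta_td_t\le q_td_t/(12G)$.

The length $m_t$ is the average of $\sigma'(\ell)\beta_td_t$ over this interval. Hence either $m_t\le q_te_t/10$ or $m_t\le q_td_t/(12G)$. Since $d_t\le\gamma_t+Ge_t$, in both cases
$$m_t\le\frac{q_t}{6}\max\{e_t,\gamma_t/G\}. \tag{12}$$

**Step 2: an invariant inequality.** Call time $t$ *trapped* if $\gamma_t>Ge_t$. At a trapped time, (4) gives $0<d_t<2\gamma_t$, so the step is downward. By (10) and (12), both $\beta_td_t$ and $Gm_t$ are at most $q_t\gamma_t/6$. Lemma 1 gives
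$$\gamma_{t+1}\ge\gamma_t-\beta_td_t-Gm_t\ge(1-q_t/3)\gamma_t,$$
whereas Lemma 3 gives
$$Ge_{t+1}\le(1-q_t/2)(1+q_t/6)\gamma_t<(1-q_t/3)\gamma_t .$$
Thus time $t+1$ is trapped. After any trapped time, $\lambda_t$ is decreasing.

**Step 3: finite total motion.** For $s<T$, let $M=\sum_{s\le t<T}m_t$. Summing (6) gives
$$\sum_{s\le t<T}q_te_t\le D_s+M. \tag{13}$$
Suppose no time is trapped. By (12) and (13), the downward steps contribute at most $(D_s+M)/6$ to $M$. Therefore
$$M\le\sigma(\lambda_T)-\sigma(\lambda_s)+\tfrac13(D_s+M).$$
Since $\sigma$ is bounded on $[0,\lambda_{\max}]$, this gives $\sum_tm_t<\infty$. If some time is trapped, eventual monotonicity gives the same conclusion.

As $|\lambda_{t+1}-\lambda_t|\le\mu m_t$, the penalty has finite variation and a limit $\lambda_\infty$. In both cases, all sufficiently large $s$ satisfy
$$\sum_{t\ge s}m_t\le\tfrac32|\sigma(\lambda_\infty)-\sigma(\lambda_s)|+\tfrac12D_s. \tag{14}$$

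**Step 4: the limit.** By (13), $\sum_tq_te_t<\infty$, so $\liminf e_t=0$. By (6) and summability of $m_t$, the sequence $D_t$ converges. Since $D_t\le2e_t$, its limit is zero. Hence $w_t\to w(\lambda_\infty)$ and $\psi(w_t)-\lambda_t\to\Phi(\lambda_\infty)$.

If $\Phi(\lambda_\infty)<0$, all late steps are downward. If $\Phi(\lambda_\infty)>0$, then $\lambda_\infty<\lambda_{\max}$. In either case, the projection is eventually inactive, and $\sum_t\beta_t=\infty$ contradicts convergence. Thus $\lambda_\infty\in\Lambda$.

**Step 5: rates.** Every step satisfies
$$|\Phi(\lambda_t)|\le C(m_t/\beta_t+\delta_t). \tag{15}$$
When the projection is inactive, this follows from (2) and Lipschitz continuity of $\psi$. When it is active, $\psi(w_t)\ge\lambda_t$ and $\lambda_{t+1}=\lambda_{\max}$. Then $\Phi(\lambda_t)\ge-C\delta_t$, and $\Phi(\lambda_t)\le\Phi(\lambda_t)-\Phi(\lambda_{\max})\le Cm_t$.

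If $\beta_t$ and $\eta_t$ are bounded away from zero, (13) and (15) give the claimed summability.

Under the crossing condition, $|\lambda_t-\lambda_\infty|\le C|\Phi(\lambda_t)|$ for large $t$. Put $Y_t=|\lambda_t-\lambda_\infty|+e_t$. Inequalities (13)–(15) yield $\sum_{t\ge s}Y_t\le CY_s$ for all large $s$. Each tail sum is therefore at most $1-1/C$ times the preceding one. This proves geometric convergence. $\square$

### A.3 Proof of Theorem 2

Call a level $\ell$ between $\lambda_t$ and $\lambda_{t+1}$ *adverse* if the penalty falls and $\Phi(\ell)\ge0$, or if it rises and $\Phi(\ell)\le0$. Let $m_t^\times$ be the $d\sigma$-measure of the adverse levels. Then
$$U(\lambda_{t+1})-U(\lambda_t)\le-m_t+2m_t^\times .$$

We claim that $m_t^\times\le q_t(e_t+m_t)/11$. For a downward step, this follows from (11), because $r_{\rm s}\le r_{\rm c}$.

For an upward step with an adverse level $\ell$, Lemmas 1 and 2 give
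$$
\begin{aligned}
\frac{1-\beta_t}{\beta_t}(\lambda_{t+1}-\lambda_t)&\le\psi(w_t)-\ell\le\psi(w_t)-\Psi(\ell)\\
&\le\bar\alpha\|w_t-w(\ell)\|+\|\nabla f(w_t)+u(\ell)\|\\
&\le(\bar\alpha+G)(e_t+m_t).
\end{aligned}
$$
At every such level, $\sigma'=\sqrt{\kappa+1}/\mu$. The gain condition now proves the claim.

Combining the claim with (6) and $q_t\le1$ gives
$$V_{t+1}-V_t\le-m_t+\tfrac2{11}(q_te_t+m_t)+\tfrac12(m_t-q_te_t)=-\tfrac7{22}(m_t+q_te_t),$$
which implies (7).

If $\Lambda=\{\lambda_\star\}$, then $\Phi$ is positive below $\lambda_\star$ and negative above it. Thus $U(\lambda)-U(\lambda_\star)=|\sigma(\lambda)-\sigma(\lambda_\star)|$, and
$$|\sigma(\lambda_t)-\sigma(\lambda_\star)|+\tfrac12\delta_t\le|\sigma(\lambda_0)-\sigma(\lambda_\star)|+e_0 .$$
The right side is continuous in the initial state and vanishes at the equilibrium. This proves stability. Attraction follows from Theorem 1. $\square$

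### A.4 Proof of Theorem 3

The martingale series $\sum_t\eta_t\zeta_t$ and $\sum_t\beta_t\xi_t$ converge almost surely. Fix a sample path on which they converge and $b_t\to0$. Constants may depend on this path. Write $x_t=(w_t,\lambda_t)$.

**Step 1: boundedness.** Let $R_t=\sum_{j\ge t}\eta_j\zeta_j\to0$ and $\tilde w_t=w_t-R_t$. For some $v_{t+1}\in\partial\|w_{t+1}\|_1$,
$$\tilde w_{t+1}=\tilde w_t-\eta_t\big(\nabla f(w_t)+\lambda_{t+1}v_{t+1}\big). \tag{16}$$
Since $\|v_{t+1}\|\le\sqrt n$,
$$\|\tilde w_{t+1}-w(0)\|\le(1-q_t)\|\tilde w_t-w(0)\|+C\eta_t .$$
Hence the iterates are bounded, and $\tilde w_{t+1}-\tilde w_t=O(\eta_t)$. This step uses no property of $\psi_t$. The same bounds hold uniformly for exact runs started at any $x_s$.

**Step 2: comparison with an exact run.** A *window* is an interval $[s,s')$ with $1\le\sum_{s\le t<s'}\eta_t\le3$. Let $\bar x_t$ follow (2) from $\bar x_s=x_s$. Put
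$$a_t=\tilde w_t-\bar w_t,\qquad E_t=\|a_t\|^2+|\lambda_t-\bar\lambda_t|^2 .$$
Below, $o(1)$ is uniform over the window as $s\to\infty$.

Subtract the exact analogue of (16), and take the inner product with $a_{t+1}$. Monotonicity of the subdifferential gives
$$\langle a_{t+1},v_{t+1}-\bar v_{t+1}\rangle\ge-2\sqrt n\,\|R_{t+1}\| .$$
The gradient is Lipschitz, and all one-step increments are $o(1)$. Therefore
$$\|a_{t+1}\|^2-\|a_t\|^2\le2\langle a_{t+1},a_{t+1}-a_t\rangle\le C\eta_t\big(E_t+o(1)\big).$$

Suppose $\lambda_t>\bar\lambda_t$, and let $j\ge s$ be the last earlier time at which $\lambda_j\le\bar\lambda_j$. Projection is monotone and nonexpansive. Thus $\lambda_t-\bar\lambda_t$ is at most the sum, from $j$ to $t-1$, of the differences of the unprojected increments. The opposite sign is symmetric, so
$$|\lambda_t-\bar\lambda_t|\le o(1)+C\sum_{s\le i<t}\eta_i\sqrt{E_i}.$$
By Cauchy–Schwarz, these estimates give $E_t\le o(1)+C\sum_{s\le i<t}\eta_iE_i$. Gronwall's inequality yields $x_{s'}-\bar x_{s'}=o(1)$.

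**Step 3: descent.** Define the Lipschitz functions
$$W(w,\lambda)=U(\lambda)+\tfrac12\|w-w(\lambda)\|,\qquad H(w,\lambda)=|\Phi(\lambda)|+\|w-w(\lambda)\|.$$
Along the exact run, $V_t=W(\bar x_t)+o(1)$, and (15) gives $m_t+q_te_t\ge c\eta_tH(\bar x_t)$. The bounded quantity $H(\bar x_t)$ changes by $O(\eta_t)$ per step, so $\sum_{s\le t<s'}\eta_tH(\bar x_t)\ge cH(x_s)^2$. By (7) and Step 2,
$$W(x_{s'})\le W(x_s)-cH(x_s)^2+o(1). \tag{17}$$

Suppose $H(x_t)$ does not tend to zero. Since $\eta_t\to0$ and $\sum_t\eta_t=\infty$, we can choose consecutive windows $[s_j,s_{j+1})$ with $\limsup_jH(x_{s_j})>0$.

The function $U$ is Lipschitz, and $U'=0$ almost everywhere on $\Lambda$. Hence $U(\Lambda)$ has measure zero. Fix $y\notin U(\Lambda)$. On a compact set containing the iterates, $H$ is bounded away from zero wherever $W$ is sufficiently close to $y$. By (17), for large $j$, the inequality $W(x_{s_j})\le y$ therefore implies $W(x_{s_{j+1}})\le y$.

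Such values $y$ are dense, so $W(x_{s_j})$ converges. Then (17) forces $H(x_{s_j})\to0$, a contradiction. Thus $H(x_t)\to0$, which proves both limits.

**Step 4: the moving average.** Put $A_t=\hat g_t-\nabla f(\tilde w_t)$. Step 1 and $\eta_{t-1}/\rho_t\to0$ give
$$A_t=(1-\rho_t)A_{t-1}+\rho_t\big(\zeta_t+o(1)\big).$$
The series $\sum_t\rho_t\zeta_t$ converges almost surely. Hence $A'_t=A_t+\sum_{j>t}\rho_j\zeta_j$ satisfies $A'_t=(1-\rho_t)A'_{t-1}+o(\rho_t)$. Since $\sum_t\rho_t=\infty$, it tends to zero. Therefore $|b_t|\le\|\hat g_t-\nabla f(w_t)\|\to0$. $\square$

### A.5 Proof of Theorem 4

Dividing $f,\lambda,\alpha$ by $L$ and multiplying $\eta$ by $L$, we may assume $L=1$. Constants in $O(\cdot)$ are now absolute.

**A family of quadratics.** Put $\omega=(1,2,7)$ and $k=(-5,12,-7)$. Then
$$\sum_jk_j=0,\qquad\sum_j\frac{k_j}{\omega_j}=0,\qquad\sum_jk_j^2=218 .$$
Split $\kappa-1$ coordinates $v_i$ into three sets $I_j$ of sizes $n_j\ge\kappa/6$. Call the remaining coordinates $y,g_+,g_-$. Let $x_j$ be the mean of $v_i-B$ over $I_j$, and set $S=\sum_jc_jx_j$. Define
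$$
f=\sum_j\sum_{i\in I_j}\Big[\frac{a\omega_j}{2}(v_i-B)^2-50v_i\Big]+\frac h2y^2-(50+S)y+\sum_\pm\Big[\frac\alpha2g_\pm^2-(50\pm1)g_\pm\Big].
$$
The parameters will satisfy $a\ge2\mu$ and $\sum_jc_j/\omega_j=0$. We choose $B$ last and sufficiently large. In particular, $\lambda_{\max}>100$.

The Hessian is diagonal apart from a coupling between $y$ and $v$, whose squared norm is $\Gamma=\sum_jc_j^2/n_j$. By Schur complements, Assumption 1 holds if
$$7a<1,\qquad h-\mu\ge\frac{2\Gamma}{a},\qquad 1-h\ge\frac{\Gamma}{1-7a}. \tag{18}$$

The scores of $g_\pm$ are always $50\pm1$. Since $\psi$ is the second smallest score, $\psi\le51$ everywhere. On any fixed bounded range of $v_i-B$ and $y$, a large $B$ makes every $v_i$ positive, with score above $51$. There,
$$\psi=50+\operatorname{clip}\big(S+(\alpha-h)y\big), \tag{19}$$
provided the argument of $\operatorname{clip}$ is at least $-50$. Here $\operatorname{clip}$ is projection onto $[-1,1]$.

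Write $\ell=\lambda-50$ and $\chi=\sum_jc_j^2/(a\omega_jn_j)$, so that $\chi<h$ by (18). For $\lambda\in[0,100]$, the optimality conditions give
$$x_j=\frac{c_jy/n_j-\ell}{a\omega_j},\qquad S=\chi y,\qquad y=\frac{(-\ell)_+}{h-\chi}.$$
Consequently,
$$\Psi(\lambda)=50+\operatorname{clip}\Big(\Big(\frac{\alpha}{h-\chi}-1\Big)(-\ell)_+\Big). \tag{20}$$
Together with $\psi\le51$, this shows that $\Lambda=\{50\}$ and that the crossing condition holds. Thus (18) makes $f$ regular. At its equilibrium, $x_j=y=\ell=0$.

While the $v_i$ stay positive, ASTRA satisfies
$$v_i^+-B=(1-\eta a\omega_j)(v_i-B)-\eta\ell^++\eta c_jy/n_j,\qquad i\in I_j. \tag{21}$$
The same recursion holds for $x_j$.

**Part (a): a barrier for a fixed oscillator.** Consider the system
$$\dot p_j=-\omega_jp_j+\operatorname{clip}(S),\qquad S=\sum_jk_jp_j. \tag{22}$$
Put $X=5p_1-6p_2+p_3$ and $Z=5p_1-24p_2+49p_3$. Then $(X,S,Z)$ are linear coordinates on $\mathbb R^3$, and
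$$\dot X=S,\qquad\dot S=Z,\qquad\dot Z=30\operatorname{clip}(S)-14X-23S-10Z .$$
The form $Q_0=SZ+5S^2+7X^2$ satisfies
$$\dot Q_0=Z^2-23S^2+30S\operatorname{clip}(S),$$
and therefore
$$\dot Q_0+10Q_0\ge(Z+5S)^2+2S^2+70X^2 .$$

Let $Q=Q_0-\vartheta XZ$. Where $|S|\le1$,
$$\dot Q=Z^2+7S^2+\vartheta(14X^2-7XS+10XZ-SZ).$$
For a sufficiently small absolute $\vartheta>0$, there is thus a constant $c_0>0$ such that
$$\dot Q\ge c_0\|p\|^2\ \text{ if }|S|\le1,\qquad \dot Q+10Q\ge c_0\|p\|^2\ \text{ everywhere}.$$
The norm $\|p\|$ is bounded below where $|S|\ge1$. It follows that, for a sufficiently small $Q_*>0$ and some $c_1>0$,
$$Q_*\le Q(p)\le2Q_*\quad\Longrightarrow\quad\dot Q(p)\ge c_1. \tag{23}$$
Since $Q=7X^2$ on the $X$-axis, we may also require that some $p^0$ with $\|p^0\|_\infty<2$ has $Q(p^0)>Q_*$.

**Part (a): realizing the oscillator.** Choose $a\in[2\mu,3\mu]$ so that, with $\tau=\eta a$, all three numbers $\theta_j=\tau\omega_j/\beta-1$ are nonzero. Set
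$$c_j=ak_j\theta_j,\qquad h=\alpha-\varepsilon,$$
where $\varepsilon\in(0,1/4]$ is a small absolute constant. The identities for $k$ give $\sum_jc_j/\omega_j=0$. The hypotheses $\mu\le1/C$ and $\beta/\eta\ge Cr_{\rm c}$ give
$$\tau=O(1/C),\qquad \nu:=\max_j\frac{a\theta_j^2}{n_j}=O\Big(\frac\mu\kappa+\frac{\eta^2\mu^3}{\kappa\beta^2}\Big)=O(1/C).$$
Since $\Gamma\le218a\nu$, condition (18) holds when $C$ is large relative to $1/\varepsilon$. Also $\chi=O(\nu)$, so (20) is $\frac12$-Lipschitz for small $\varepsilon$ and large $C$.

Define
$$p_j:=a\theta_jx_j+\frac{\tau(1-\beta)}{\beta}\ell .$$
Then $\sum_jk_jp_j=\sum_jc_jx_j$, so the two meanings of $S$ agree. Substituting (21) and $\ell^+=(1-\beta)\ell+\beta\operatorname{clip}(S+\varepsilon y)$ gives the exact identity
$$p_j^+=(1-\tau\omega_j)\big(p_j+\tau\operatorname{clip}(S+\varepsilon y)\big)+\tau\frac{ak_j\theta_j^2}{n_j}y. \tag{24}$$

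We claim that, for sufficiently large $R$ and then $B$, the following region is invariant:
$$|\ell|\le50,\quad 0\le y\le400,\quad|v_i-B|\le R,\quad\|p\|_\infty\le2,\quad Q(p)\ge Q_*. \tag{25}$$
In this region $|S|\le48$, so (19) applies. We check the five conditions in order.

1. The new value $\ell^+$ is a convex combination of $\ell$ and a number in $[-1,1]$.
2. We have $0\le y^+\le(1-\eta h)y+98\eta\le400$, since $h\ge1/4$.
3. Equation (21) preserves the bound on $v_i-B$ once $aR\ge50+400\max_j|c_j|$.
4. Equation (24) gives $|p_j^+|\le2-\tau+O(\tau\nu)\le2$.
5. Equation (24) is an Euler step of length $\tau$ for (22), with drift error $O(\tau+\varepsilon+\nu)$. Hence
$$Q(p^+)-Q(p)=\tau\big[\dot Q(p)+O(\tau+\varepsilon+\nu)\big].$$
Choose $\varepsilon$ small and then $C$ large. If $Q(p)\le2Q_*$, the increment is positive by (23). If $Q(p)>2Q_*$, the increment is $O(\tau)$, so $Q(p^+)\ge Q_*$.

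For each $\ell\in[-50,50]$, the map $x\mapsto p$ is an affine bijection. Enlarge $R$ so that the preimages of $p^0$ satisfy $|x_j|<R$ for all these $\ell$. Then, for every $\lambda_0\in[0,100]$, region (25) contains a nonempty open set of initial weights.

Suppose $\lambda_t$ converged along such a run. Lemma 3 would give $w_t\to w(\lambda_\infty)$, and (2) would give $\lambda_\infty=50$. Then $p\to0$, contradicting $Q(p)\ge Q_*$.

**Part (b).** Take
$$a=2\mu,\qquad c_j=-2a\sqrt\kappa\,k_j,\qquad h=11000a .$$
Then $\sum_jc_j/\omega_j=0$ and $\Gamma\le5232a^2$, so (18) holds for large $C$.

Near the equilibrium, the dynamics consist of (21) and
$$y^+=\big((1-\eta h)y+\eta(S-\ell^+)\big)_+,\qquad \ell^+-\ell=\beta\big(S+(\alpha-h)y-\ell\big).$$
They are positively homogeneous in $(x,y,\ell)$ and do not depend on $g_\pm$. We seek a state that is multiplied by $1+\eta s$ at each step, with $s>0$ and with the $v_i$ equal within each $I_j$.

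Normalize $\ell^+=1$. The equations for $x$ and $y$ hold if $x_j=(c_jy/n_j-1)/(s+a\omega_j)$ and $y=Y(s)\ge0$, where
$$Y(s):=\frac{-1-\sum_jc_j/(s+a\omega_j)}{s+h-\sum_jc_j^2/\big(n_j(s+a\omega_j)\big)} .$$
The equation for $\ell$ becomes
$$\frac{(1-\beta)\eta s}{1+\eta s}=\beta(\alpha+s)Y(s). \tag{26}$$

On $[0,a]$, the denominator of $Y$ lies in $(0,11001a]$. Its numerator equals $-1$ at $s=0$. At $s=a$, it equals $\frac54\sqrt\kappa-1\ge\frac34\sqrt\kappa$.

The left side of (26) therefore exceeds the right side at $s=0$. At $s=a$, the left side is at most $2\eta\mu$, while the right side is at least an absolute constant times $\beta\alpha\sqrt\kappa/\mu$. Since $\alpha\ge G$, the hypothesis gives
$$\beta\alpha\sqrt{\kappa+1}\ge C\eta\mu^2/2 .$$
For large $C$, the right side of (26) is thus larger at $s=a$.

Hence (26) has a root $s\in(0,a)$, and the equation itself gives $Y(s)\ge0$ there. Every sufficiently small positive multiple of the corresponding state grows geometrically until it leaves a fixed neighborhood of the equilibrium. The equilibrium is not Lyapunov stable. $\square$
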